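# Sharp integrality ratios for k-gonal relaxations of max-cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrality ratio of the $k$-gonal relaxation of max-cut on the random graph $G_{n,p}$, with $np\to\infty$. Suppose $np=n^{\delta+o(1)}$, where $0<\delta<1$ lies outside an explicit countable set. Letting first $n$ and then $k$ tend to infinity, we show that the ratio is $1+(c_\delta+o(1))k^{-1/(2\ell)}$, where $\ell=\lceil 1/(2\delta)\rceil$, and we determine $c_\delta$. For fixed odd $k$, the limit $1+1/k$ of Avis and Umemoto holds if and only if $n^2p^{k+1}\to\infty$. For $np=n^{o(1)}$ and any $k=k(n)\ge3$, the ratio is $1+k^{-\log(np)/\log n}+o(1)$.

## 1. Introduction

Given a graph $G=(V,E)$ on $n$ vertices, *max-cut* asks for the largest number $opt(G)$ of edges that cross a bipartition of $V$. Semidefinite programming approximates this number well [4]. Here we ask how well a classical family of linear programs does on random graphs. These programs have a variable $x_{ij}$ for each pair of vertices, and they maximize $\sum_{ij\in E}x_{ij}$.

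**Definition 1.1.** For $k\ge3$, the relaxation $\mathrm{LP}_k$ consists of the *gonal inequalities*
$$\sum_{i<j}b_ib_jx_{ij}\le\Big\lfloor\Big(\sum_i b_i\Big)^2/4\Big\rfloor,\qquad b\in\mathbb Z^n,\quad 3\le\|b\|_1\le k.\tag{1}$$
Its value is $lp_k(G)$, and its *integrality ratio* is $lp_k(G)/opt(G)$.

We write *whp* for "with probability $1-o(1)$ as $n\to\infty$". Extending work of Poljak and Tuza [12] on $k=3$, Avis and Umemoto [1] proved the following.

**Theorem 1.1 ([1]).** *Fix an odd $k\ge3$. If $p^{k-1}n/\log n\to\infty$, the integrality ratio of $G_{n,p}$ is whp $1+1/k+o(1)$. If $np\to\infty$ and $np=n^{o(1)}$, it is whp at least $1+3/k-o(1)$.* □

Later work has mostly concerned the stronger Sherali–Adams relaxations. Fernandez de la Vega and Kenyon-Mathieu [3] showed that the ratio can remain arbitrarily close to 2 at any fixed level. Charikar, Makarychev and Makarychev [2] extended this to $n^{\Omega(1)}$ levels, using random graphs of bounded degree.

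In the other direction, O'Donnell and Schramm [11] showed that on random graphs of large degree $d$, level $\exp(O(\log n/\log d))$ gives a ratio close to 1. See [6] for worst-case graphs and [8] for other constraint problems. For $d=n^\delta$, the "spider" certificates of [11] bound the ratio by $1+O(k^{-1/(2\ell)})$, with $\ell$ as in the abstract. The lower bounds that [1] and [11] give at these densities are only $1+\Omega(1/k)$.

Our main theorem closes this gap and finds the leading constant.

**Definition 1.2.** For $0<\delta<1$ put
$$D=\lceil1/\delta\rceil,\qquad \ell=\lceil D/2\rceil,\qquad m=\Big\lfloor\frac1{1-\ell\delta}\Big\rfloor .$$
Call $\delta$ *regular* if neither $1/\delta$ nor $1/(1-\ell\delta)$ is an integer. Put $\kappa_D=1$ for even $D$, and for odd $D$ put
$$\kappa_D=\max_{0\le t\le1}\,(1-t^{D-1})\left(\frac{t}{(1+t)(1+t^D)^D}\right)^{1/(D+1)}.$$

**Theorem 1.2 (Intermediate Density).** *Let $\delta$ be regular and let $\theta>0$. There is $k_0=k_0(\delta,\theta)$ such that, for every fixed $k\ge k_0$ and $np=n^{\delta+o(1)}$, whp*
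$$(1-\theta)\,\kappa_D\Big(\frac2{mk}\Big)^{1/(2\ell)}\le\frac{lp_k(G_{n,p})}{opt(G_{n,p})}-1\le(1+\theta)\,\kappa_D\Big(\frac2{mk}\Big)^{1/(2\ell)}.$$

Some values of the leading term are as follows.

| $\delta$ | $(\frac16,\frac15)$ | $(\frac14,\frac13)$ | $(\frac13,\frac38)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ |
|---|---|---|---|---|---|
| ratio $-\,1$ | $k^{-1/6}$ | $k^{-1/4}$ | $(\frac{8}{81k})^{1/4}$ | $k^{-1/2}$ | $(\frac2{3k})^{1/2}$ |

The proof also shows that the exponent of O'Donnell and Schramm is optimal for Sherali–Adams at every regular $\delta$ (Corollary 5.1).

Our other two theorems sharpen the two halves of Theorem 1.1. The first gives the exact range of the dense case.

**Theorem 1.3 (Dense Graphs).** *Fix an odd $k\ge3$ and let $np\to\infty$. The integrality ratio of $G_{n,p}$ tends to $1+1/k$ in probability if and only if $n^2p^{k+1}\to\infty$.*

The second describes the transition from ratio 2 to ratio 1, the two extremes seen in [2, 3] and in [11].

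**Theorem 1.4 (Sparse Graphs).** *Let $np\to\infty$ and $np=n^{o(1)}$. For any $k=k(n)\ge3$, whp*
$$\frac{lp_k(G_{n,p})}{opt(G_{n,p})}=1+k^{-\log(np)/\log n}+o(1).$$
*This remains true if all valid inequalities supported on at most $k$ vertices are added.*

Section 2 contains the common tools. Sections 3, 4 and 5 prove Theorems 1.4, 1.3 and 1.2 respectively.

## 2. Preliminary results

We identify $x$ with the symmetric matrix $Y$ given by $Y_{ii}=1$ and $Y_{ij}=1-2x_{ij}$. Then (1) says that $b^TYb\ge1$ when $\sum b_i$ is odd, and $b^TYb\ge0$ when it is even. The triangle inequalities give $|Y_{ij}|\le1$, so $b^TYb\ge0$ for every integer $b$ with $\|b\|_1\le k$. We write $J$ for the all-ones matrix and $\|\cdot\|$ for the Euclidean or operator norm.

Throughout, $G=G_{n,p}$ and $d=np\to\infty$. The Chernoff bound, applied to all cuts, gives $opt(G)=(\frac12+o(1))|E|$ whp. Hence whp
$$\frac{lp_k(G)}{opt(G)}=1-\min_{Y\in \mathrm{LP}_k}\frac1{|E|}\sum_{uv\in E}Y_{uv}+o(1).\tag{2}$$

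For each graph $F$ on $V$, fix an optimal solution $Y(F)$. Let $f_1=\mathbb E\,Y(G+uv)_{uv}$, where $uv$ is a uniformly random pair.

**Lemma 2.1.** *The integrality ratio of $G$ is whp $1-f_1+o(1)$.*

*Proof.* We have $\mathbb E\,lp_k(G)=p\binom n2(1-f_1)/2$. Changing one edge changes $lp_k$ by at most 1. By the Efron–Stein inequality, its variance is therefore at most $p\binom n2$. Apply Chebyshev's inequality. □

We shall bound $f_1$ by planting a small graph in $G$. For a vertex set $X$, let $e(X)$ be the number of edges it spans.

**Lemma 2.2.** *Let $\Gamma$ be a fixed graph and $A\subseteq V(\Gamma)$. Suppose that*
$$n^{|U|}p^{\,e(A\cup U)-e(A)}\to\infty\quad\text{for all nonempty }U\subseteq V(\Gamma)\setminus A.$$
*Let $\psi:V(\Gamma)\to V$ be a uniformly random injection. Then the laws of $(G\cup\psi(\Gamma),\psi|_A)$ and $(G\cup\psi(\Gamma[A]),\psi|_A)$ have total variation distance $o(1)$.*

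*Proof.* Condition on $\psi|_A$. The density of the first law with respect to the second has second moment $\mathbb E\,p^{-t}$. Here $t$ counts the edges outside $\psi(\Gamma[A])$ that are common to two independent extensions $\psi(\Gamma)$ and $\psi'(\Gamma)$.

Let $U$ be the set of vertices outside $A$ that $\psi$ maps into the image of $\psi'$. Each value of $U$ has probability $O(n^{-|U|})$, and $t\le e(A\cup U)-e(A)$. So the second moment is $1+o(1)$, and the density tends to 1 in $L^2$. □

The lower bounds depend on the structure of small subgraphs of $G$. Fix $0<\varepsilon<1/4$. Let the integer $R\ge1$ and the number $\sigma>0$ satisfy $\sigma R\le1-\varepsilon$. Put $\Lambda=1/(\varepsilon\sigma)$ and $C=4^{1/\varepsilon}$. A path is *short* if its length is at most $R$. The following notion of closure is in the style of Shelah and Spencer [13].

**Definition 2.1.** For a graph $F$ let $\varphi(F)=|V(F)|-(1-\sigma)|E(F)|$. For a vertex set, $\varphi$ refers to the induced subgraph. A graph $H$ is *thin* if $\varphi(X)\ge|X|/\Lambda$ for all $X\subseteq V(H)$. A set $X$ is *closed* in $H$ if $\varphi(U)\ge\varphi(X)$ whenever $X\subseteq U\subseteq V(H)$.

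An *ear* of a subgraph is a path of new edges that meets the subgraph exactly in its two ends. Adding an ear of length $j\le R$ changes $\varphi$ by $\sigma j-1\le-\varepsilon$.

**Lemma 2.3.** *Let $H$ be thin.*

*(a) If $X$ is closed and $Z\subseteq X$, there is a closed $X'$ with $Z\subseteq X'\subseteq X$ and $|X'|\le\Lambda|Z|$.*

*(b) A closed set contains every short path whose ends it contains.*

*(c) Any two vertices are joined by at most $C$ short paths.*

*(d) If $X$ is closed and $u\notin X$, at most $C$ vertices occur as the first vertex in $X$ of a short path from $u$.*

*Proof.* (a) Let $X'$ minimize $\varphi$ among the sets between $Z$ and $X$. Then $|X'|/\Lambda\le\varphi(X')\le|Z|$. For $U\supseteq X'$, submodularity gives
$$\varphi(U)\ge\varphi(U\cap X)+\varphi(U\cup X)-\varphi(X)\ge\varphi(X').$$

(b) Otherwise the set has a short ear.

(c) One such path has $\varphi<2$, and every subgraph has $\varphi\ge0$. So the union of all the paths is obtained from one of them by adding at most $2/\varepsilon$ ears. Its cycle space thus has at most $C$ elements. The symmetric differences of the paths with a fixed one are distinct elements of this space.

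(d) Stop each path when it reaches $X$, and add the paths to $H[X]$ in turn. The first raises $\varphi$ by less than 1. Each later path with a new end adds an ear. Hence there are at most $1+1/\varepsilon\le C$ ends. □

**Lemma 2.4.** *Let $H$ be thin with $h$ vertices, and put $T=4\Lambda(C+1)\log(h+1)$. There are closed sets $V(H)=X_0\supset\dots\supset X_t=\emptyset$, with $t\le1+\log_2h$, that have the following property. For each $i<t$ and $u\notin X_{i+1}$, fewer than $T$ vertices of $X_i$ are within distance $R$ of $u$ in $H-X_{i+1}$.*

*Proof.* Suppose $X_i$ has been chosen. If $|X_i|<T$, take $X_{i+1}=\emptyset$. Otherwise we use a random hitting set, as in [5].

For each $F$ with $|F|\le C$ and each $u\notin F$, consider the set of vertices of $X_i$ within distance $R$ of $u$ in $H-F$. There are at most $(h+1)^{C+1}$ such sets. Sample $\lfloor|X_i|/(4\Lambda)\rfloor+1\le|X_i|/(2\Lambda)$ vertices of $X_i$ independently. A given set of size at least $T$ is missed with probability less than $e^{-T/(4\Lambda)}=(h+1)^{-C-1}$. So some sample $Z$ meets all those of size at least $T$.

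By Lemma 2.3(a), $Z$ lies in a closed set $X_{i+1}\subset X_i$ of size at most $|X_i|/2$. Given $u\notin X_{i+1}$, let $F\subseteq X_{i+1}$ be the set counted in Lemma 2.3(d). The balls of radius $R$ about $u$ in $H-F$ and in $H-X_{i+1}$ coincide. This ball misses $Z$, so it has fewer than $T$ vertices in $X_i$. □

**Definition 2.2.** Order $V(H)$ so that every $X_i$ is an initial segment. A directed short path, possibly of length 0, is *descending* if its last vertex is its least vertex.

A descending path that ends in $X_i\setminus X_{i+1}$ avoids $X_{i+1}$. Hence the number of descending paths that start at a given vertex is at most
$$tTC=O_\varepsilon\big(\Lambda\log^2(h+1)\big).\tag{3}$$
This is a bound of the kind expressed by the weak colouring numbers of Kierstead and Yang [7].

**Lemma 2.5.** *Suppose $k=n^{o(1)}$ and $\log d/\log n\le(1-2\varepsilon)\sigma$, where $R$ and $\sigma$ may depend on $n$. Then whp $G$ has a spanning subgraph $G'$ with $(1-o(1))|E|$ edges and girth greater than $R+1$, with the following property. Each set $S$ of at most $k$ vertices lies in a thin induced subgraph $H$ of $G'$ that has at most $\Lambda k$ vertices and contains all short paths of $G'$ between its vertices.*

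*Proof.* The expected number of edges on cycles of length at most $R+1$ is at most $d^{R+1}\le dn^{1-\varepsilon}$. Delete these edges to obtain $G'$.

Let $\tau=(1-\varepsilon)\sigma$ and $v\le\Lambda k+R=n^{o(1)}$. Let $t$ be the least integer greater than $v/(1-\tau)$. The probability that some $v$ vertices span at least $t$ edges is at most
$$(en/v)^v(2vp)^t\le\big(2e\,d\,(v/n)^\tau\big)^t.$$
Since $n^\tau\ge d^{(1-\varepsilon)/(1-2\varepsilon)}$, the base is $o(1)$ uniformly in $v$. Summing over $v$, whp every set $X$ of size at most $\Lambda k+R$ has $(1-\tau)e(X)\le|X|$, and so $\varphi(X)\ge|X|/\Lambda$.

Starting from $S$, add the vertices of short ears for as long as possible. Throughout, $\varphi\le k$. Each step adds fewer than $R$ vertices, so by induction the size never exceeds $\Lambda k$. □

## 3. Sparse graphs

In this section $\delta=\log d/\log n$, so $\delta\to0$. The lower bound uses correlations that come from deleting edges at random, as in [2]. We realize them by cuts using a least-vertex rule like that of Linial and Saks [10]. A *cut matrix* is a matrix $\mathbb E\,\zeta\zeta^T$, where $\zeta$ is a random $\pm1$ vector.

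**Lemma 3.1.** *Suppose $\delta\log k\to t<\infty$. Whp there is a matrix $Y$ whose restriction to every set of at most $k$ vertices is a cut matrix, and whose average over $E$ is at most $-e^{-t}+o(1)$.*

*Proof.* Fix $\varepsilon$, and apply Lemma 2.5 with $\sigma=\delta/(1-2\varepsilon)$ and $R=\lfloor(1-\varepsilon)/\sigma\rfloor$. This is allowed because $\log k=O(R)=o(\log n)$. For all the resulting graphs $H$, both (3) and $C$ are bounded by some $W=O(R^3)$. Define $\rho$ by
$$54W^3\rho^{R+1}=1/(Rk).$$
Then $\rho\to\exp\big(-t/((1-\varepsilon)(1-2\varepsilon))\big)$.

Declare each edge of $G'$ open independently with probability $\rho$, and let $\mathrm{dist}$ be the distance along open edges. Put $\chi_{uv}=(-1)^{\mathrm{dist}(u,v)}$ if $\mathrm{dist}(u,v)\le R$, and $\chi_{uv}=0$ otherwise. Let
$$Y=(1-1/R)\,\mathbb E\chi+I/R.$$
By the girth condition, $Y_{uv}=-(1-1/R)\rho$ on each edge of $G'$. Since $\varepsilon$ is arbitrary, it remains to check the restriction of $Y$ to a set $S$ with $|S|\le k$.

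Take $H\supseteq S$ from Lemma 2.5. For $u\in S$, let $u^*$ be the least vertex of $H$ with $\mathrm{dist}(u,u^*)\le R$. A shortest open path from $u$ to $u^*$ is descending. With independent uniform signs $\xi_w$, put $\zeta_u=(-1)^{\mathrm{dist}(u,u^*)}\xi_{u^*}$.

Fix $u,v\in S$. Consider the at most $3W$ paths that are descending from $u$, descending from $v$, or short from $u$ to $v$. Outside an event of probability at most $(3W)^3\rho^{R+1}$, every open union of at most three of them has at most $R$ edges. Assume this holds.

- If $\mathrm{dist}(u,v)>R$, then $u^*\ne v^*$.
- If $\mathrm{dist}(u,v)\le R$, then shortest open paths from $u$ to $v$, from $u$ to $u^*$ and from $v$ to $v^*$ form a tree with at most $R$ edges. So $u^*=v^*$ and $\zeta_u\zeta_v=\chi_{uv}$.

In both cases $\mathbb E_\xi\,\zeta_u\zeta_v=\chi_{uv}$. Therefore $|\mathbb E\zeta_u\zeta_v-\mathbb E\chi_{uv}|\le1/(Rk)$. On $S$ we can thus write
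$$Y=(1-1/R)\,\mathbb E\zeta\zeta^T+(I+M)/R,$$
where $M$ has zero diagonal and $|M_{uv}|\le1/k$.

Finally, $I+M$ is a cut matrix. Partition the pairs in $S$ into $k$ matchings and choose one uniformly. Give each of its pairs $uv$ unbiased signs with correlation $kM_{uv}$, and let the signs be otherwise independent and unbiased. □

The upper bound refines the spider argument of [11]. The sampling step is similar to one in [8]. We need the following case of a theorem of Le, Levina and Vershynin.

**Lemma 3.2 ([9, Theorem 2.1]).** *Whp the following holds. Suppose that deleting the edges at some set of at most $10n/d$ vertices leaves maximum degree at most $2d$. Then the adjacency matrix $A'$ of the remaining graph satisfies $\|A'-pJ\|=O(\sqrt d)$.* □

**Lemma 3.3.** *Suppose $\delta\log k\to t\in(0,\infty)$. Whp every $Y\in\mathrm{LP}_k$ has average at least $-e^{-t}-o(1)$ over $E$.*

*Proof.* Put $\eta=d^{-1/2}\log d$ and $\Delta=(1+\eta)d$. Delete the edges at vertices of degree greater than $\Delta$. By the Chernoff bound, whp this involves $o(n/d)$ vertices and $o(nd)$ edges, so Lemma 3.2 applies.

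Let $r=\Delta\mathbf 1-A'\mathbf 1\ge0$. Whp $\eta nd/2\le\|r\|_1=o(nd)$ and $\|r\|=O(\eta d\sqrt n)$. Hence
$$K=\big(A'+rr^T/\|r\|_1\big)/\Delta$$
is symmetric and stochastic, and $\|K-J/n\|=O(\eta)$.

Put $c=\langle J,Y\rangle/n^2$ and $g_j=\langle K^j,Y\rangle/n-c$. The average of $Y$ over $E$ is $g_1+c+o(1)$. Taking $b$ to be a sum of $k$ independent random coordinate vectors gives $c\ge-1/(k-1)$. For $j\ge1$, Cauchy–Schwarz gives $|g_j|\le\sqrt n\,\|K-J/n\|^j$. Since $\log k=o(\log n)$, there is an integer $h=(1+o(1))/(2\delta)$ with $|g_{2h}|\le1/k$.

Define a linear functional on polynomials by $L(x^j)=g_j$. Let $q=\sum a_jx^j$ with $\sum|a_j|=1$, and put $s=\lfloor k/2\rfloor$. Choose a uniform root vertex. Then, $s$ times independently, choose $j$ with probability $|a_j|$, take $j$ steps of the chain $K$ from the root, and add $\operatorname{sign}a_j$ to the coordinate reached. Let $b$ be the difference of two independent vectors made in this way. Then $\|b\|_1\le k$, so
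$$0\le\tfrac12\mathbb E\,b^TYb=s\big(1-c\,q(1)^2\big)+s(s-1)L(q^2).$$
By scaling, every polynomial $q=\sum a_jx^j$ satisfies $L(q^2)\ge-2\|a\|_1^2/(s-1)$.

Define $\rho$ by $\rho^{2h}=h^2/k$, so that $\rho\to e^{-t}<1$. Apply $L$ to the identity
$$x^{2h}+2h\rho^{2h-1}x+(2h-1)\rho^{2h}=h\rho^{2h-2}(x+\rho)^2+\sum_{j=0}^{h-2}(h-1-j)\rho^{2(h-2-j)}\big(x^{j+2}-\rho^2x^j\big)^2 .$$
The right side gives at least $-O(h^2/k)=-O(\rho^{2h})$. Hence $g_1\ge-\rho(1-c)-O(1/h)$, and so $g_1+c\ge-\rho-o(1)$. □

*Proof of Theorem 1.4.* By passing to subsequences, we may assume that $\delta\log k\to t\in[0,\infty]$. By (2), Lemma 3.1 gives the lower bound $1+e^{-t}-o(1)$ for both relaxations. This bound is trivial for $t=\infty$. Lemma 3.3 gives the upper bound for $0<t<\infty$. The upper bound is trivial for $t=0$, and for $t=\infty$ it follows by monotonicity in $k$. □

## 4. Dense graphs

We begin by perturbing the constant solution used in [1].

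**Lemma 4.1.** *For any graph, let $Y^0=(1+1/k)I-J/k$. Obtain $Y$ by adding $k^{-3}$ at each non-adjacent pair and subtracting $k^{-5}$ at each edge that lies in no $K_k$. Then $Y\in\mathrm{LP}_k$.*

*Proof.* Let $b$ be an integer vector with $3\le a=\|b\|_1\le k$. The integer
$$k(b^TY^0b-1)=(k+1)\|b\|^2-\Big(\sum b_i\Big)^2-k$$
is at least $(a-1)(k-a)\ge0$. If it is positive, then $b^TYb\ge1$, because the perturbation changes the form by at most $k^{-3}a^2\le1/k$.

If it is zero, then $\pm b$ is the indicator vector of a $k$-set. If this set is a clique, the form does not change. Otherwise it increases by at least $2k^{-3}-k^2k^{-5}>0$. □

*Proof of Theorem 1.3.* By Lemma 4.1 and (2), the ratio is whp at least $1+1/k-o(1)$. Put $\lambda=np^{(k+1)/2}$.

Suppose $\lambda\to\infty$. Let $\Gamma=K_k$ and let $A$ be any pair of its vertices. For $|U|=j\le k-2$, the quantity in Lemma 2.2 is $(np^{(j+3)/2})^j\ge\lambda^j$, so that lemma applies. Take expectations in the inequality $b^TY(G\cup\psi(\Gamma))b\ge1$, where $b$ is the indicator of the planted clique. This gives
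$$k+k(k-1)f_1\ge1-o(1).$$
So $f_1\ge-1/k-o(1)$, and Lemma 2.1 gives the limit.

Suppose instead that $\lambda\le B$ along a subsequence. By Harris's inequality, the conditional probability that a given edge lies in no $K_k$ is, for large $n$, at least
$$\big(1-p^{(k-2)(k+1)/2}\big)^{n^{k-2}}\ge\exp(-2B^{k-2}).$$
Lemma 4.1 then gives $-f_1\ge1/k+k^{-5}\exp(-2B^{k-2})$. By Lemma 2.1, the ratio does not tend to $1+1/k$. □

## 5. Graphs of intermediate density

Fix a regular $\delta$, let $np=n^{\delta+o(1)}$, and write $\kappa=\kappa_D$. We have
$$(D-1)\delta<1<D\delta,\qquad m(1-\ell\delta)<1<(m+1)(1-\ell\delta),$$
and also $\ell\le D-1$ and $2\ell-1\le D\le2\ell$.

The constant $\kappa$ is the value of a moment problem. Its primal solution will give the lower bound, and its dual solution the upper bound.

**Lemma 5.1.** *(a) There is a random variable $Z$, taking at most two values, with $\mathbb EZ=-\kappa$ and $\mathbb EZ^{2\ell}=1$, and with $\mathbb EZ^D=0$ if $D$ is odd.*

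*(b) There are $\lambda>0$, $\nu\in\mathbb R$ and monic real polynomials $q_1,q_2$ of degree $\ell$ such that*
$$F(x):=\kappa-\lambda+x+\nu x^D+\lambda x^{2\ell}=\tfrac\lambda2\,(q_1^2+q_2^2).$$

*Proof.* For (b) it suffices to make $F$ nonnegative. Indeed, then $F/\lambda=|P_1+iP_2|^2$ for real polynomials $P_1,P_2$, with $P_1$ monic of degree $\ell$ and $\deg P_2<\ell$. We take $q_{1,2}=P_1\pm P_2$.

For even $D$, take $Z=-1$, $\nu=0$ and $\lambda=1/(2\ell)$.

For odd $D$, let
$$\Phi(u,v)=\sup\{-\mathbb EZ:\ \mathbb EZ^D=u,\ \mathbb EZ^{2\ell}\le v\}.$$
This function is concave and is finite near $(0,1)$, so it has a supergradient $(\nu,\lambda)$ there. For the moment, define $F$ with $\Phi(0,1)$ in place of $\kappa$. Since $-x\le\Phi(x^D,x^{2\ell})$, we get $F\ge0$, which forces $\lambda>0$.

The supremum $\Phi(0,1)$ is attained, by tightness and uniform integrability of the lower powers. A maximizer satisfies $0\le\mathbb EF(Z)=\lambda(\mathbb EZ^{2\ell}-1)$. So $\mathbb EZ^{2\ell}=1$, and $Z$ is supported on the real zeros of $F$. These are multiple zeros, and $F''$ has at most two distinct real zeros. By Rolle's theorem, $F$ has at most two.

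Thus $Z$ takes two values $a$ and $-ta$, with $a,t>0$. Their probabilities are $t^D/(1+t^D)$ and $1/(1+t^D)$, and $a^{D+1}=(1+t^D)/(t^D(1+t))$. Every $t>0$ gives a feasible variable in this way, and its value $-\mathbb EZ$ is the expression in Definition 1.2. Hence $\Phi(0,1)=\kappa$. □

For the upper bound we replace the spider of [11] by $m$ spiders that share their tips.

**Lemma 5.2.** *Fix $0<\theta<1$. Let $k$ be large and fixed, and put $s=\lfloor(1-\theta)k/2\rfloor$ and $\rho=(ms)^{-1/(2\ell)}$. Then $f_1\ge-\kappa\rho-O(\rho^2)-o(1)$ as $n\to\infty$, with an implied constant independent of $k$.*

*Proof.* For $j<D$, plant a random path of length $j$ in $G$. Let $f_j$ be the expected entry of the optimal solution at the two ends of the path. Let $c$ be the expected entry of $Y(G)$ at a random pair. The indicator of a random $k$-set shows that $c\ge-1/(k-1)$. Put $g_j=f_j-c$ for $j<D$, and $g_j=0$ for $D\le j\le\infty$. In particular $g_0=1-c$.

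*The planted graph.* Given integers $T_0,\dots,T_{\ell-1}$, take $m$ *hubs* of weight $T_0$ and $s$ *tips* of weight 1. Join every tip to every hub by a new path of length $\ell$. For $1\le j<\ell$, attach $|T_j|$ pendant paths of length $j$ to each hub, and give their far ends weight $\operatorname{sign}T_j$. Call all these paths *threads*, and their ends *nodes*. The other vertices have weight 0.

Let $\Gamma$ consist of two disjoint copies of this graph, with the weights negated in the second.

For distinct nodes $a,a'$, let $A$ be the vertex set of the shortest path between them if their distance is less than $D$. Otherwise let $A=\{a,a'\}$. In the first case $A$ consists of one or two threads at a single hub. We claim that
$$|U|-(1-\delta)\big(e(A\cup U)-e(A)\big)>0\tag{4}$$
for every nonempty $U$ disjoint from $A$.

Each node in $U$ contributes 1 to (4). Consider a thread of length $j$ that is not contained in $A$. If it is not contained in $A\cup U$, its edges and interior vertices contribute at least $\delta$ for each interior vertex in $U$. If it is contained in $A\cup U$, they contribute $-(1-j\delta)$, and one of its ends is in $U$. Charge this loss to the non-hub end if that end is in $U$, and to the hub otherwise.

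A pendant end is charged less than 1. A tip is charged at most $m(1-\ell\delta)<1$. A hub is charged only for threads that lead to $a$ or $a'$. If it is charged for two, of lengths $i$ and $j$, then $i+j\ge D$, since otherwise the hub would lie in $A$. Its charge is then $2-(i+j)\delta<1$. So every node in $U$ is charged less than 1, which proves (4).

*The inequality.* By Lemma 2.2, the expected entry of $Y(G\cup\psi(\Gamma))$ at two nodes at distance $j$ is $c+g_j+o(1)$. Let $b$ be the planted weight vector. Its sum is zero, so the terms in $c$ cancel. Put $T_\ell=s$. Provided $\|b\|_1\le k$, taking expectations in $\frac12b^TYb\ge0$ gives
$$s g_0+m\sum_{i,j=0}^{\ell}T_iT_jg_{i+j}+m\sum_{j=1}^{\ell-1}|T_j|(g_0-g_{2j})\ge-o(1).\tag{5}$$

Let $q=\sum a_jx^j$ be $q_1$ or $q_2$. For $j<\ell$, choose $T_j$ by independent unbiased rounding of $sa_j\rho^{\ell-j}$ to an adjacent integer. Then $\sum_{j<\ell}|T_j|=O(s\rho)$, so $\|b\|_1\le k$ for large $k$.

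Define the linear functional $L$ by $L(x^j)=g_j\rho^{-j}$. Average (5) over the rounding, divide by $s$, and use $ms\rho^{2\ell}=1$. This gives
$$L(q^2)\ge-g_0-O(\rho)-o(1).$$
By Lemma 5.1(b),
$$(\kappa-\lambda)g_0+g_1/\rho=L(F)\ge-\lambda g_0-O(\rho)-o(1).$$
Hence $f_1=g_1+c\ge-\kappa\rho+c(1+\kappa\rho)-O(\rho^2)-o(1)$. Finally, $c\ge-1/(k-1)=-O(\rho^2)$. □

We turn to the lower bound. Put $R=D-1$. Choose $\sigma>\delta$ so close to $\delta$ that
$$\sigma R<1,\qquad(m+1)(1-\ell\sigma)>1.\tag{6}$$
Then choose $\varepsilon$ small enough for Lemma 2.5 to apply, and let $G'$ be the graph it provides.

Our solution will be a sum over short paths. To obtain the correct constant, parallel paths of length $\ell$ must count only once. We arrange this with negative weights.

**Definition 5.1.** Whenever two vertices of $G'$ are joined by exactly $r\ge2$ paths of length $\ell$, join them by one new *dummy* path of length $\ell$. Give one of its edges weight $1-r$. All other edges have weight 1. Call the resulting graph $G^+$, and call the vertices and paths of $G'$ *real*. The weight $\omega(P)$ of a path $P$ is the product of its edge weights.

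Since $G'$ has girth greater than $D$, dummy paths occur only when $D=2\ell-1$. In that case the $r$ real paths are internally disjoint, and their ends are at distance $\ell$. So $G^+$ also has girth greater than $D$. In particular, a non-backtracking walk of length at most $R$ is a path. A short path between real vertices contains at most one dummy path.

For $H$ as in Lemma 2.5, let $H^+$ be $H$ together with the dummy paths between its vertices. Extend the order of Definition 2.2 by putting the dummy vertices last. From now on, descending paths lie in $H^+$ and start at real vertices, so they also end at real vertices.

In the next two lemmas, asymptotic notation refers to $k\to\infty$ and is uniform in $G'$ and $H$. The symbol $\tilde O$ hides powers of $\log k$.

**Lemma 5.3.** *Any two vertices of $H$ are joined by $O(1)$ short paths in $G^+$. These paths lie in $H^+$ and have weight $O(1)$. Each vertex of $H$ starts at most $W=\tilde O(1)$ descending paths.*

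*Proof.* Suppose a short path from $u$ to $v$ traverses a dummy path from $u'$ to $v'$. Replace the dummy path by a parallel real path, chosen so that the walk does not backtrack at $u'$. Then cancel any backtracking at $v'$. The part after $v'$ has length at most $\ell-2$, so the cancellation does not reach $u'$.

Thus $u'$ lies on a short real path from $u$ to $v$, and by symmetry so does $v'$. Hence both are in $H$, and there are $O(1)$ choices for them. Lemma 2.3(c) now gives the first two assertions.

A descending path that ends in $X_i\setminus X_{i+1}$ avoids $X_{i+1}$. Suppose it uses a dummy path from $u'$ to $v'$. If two of the parallel real paths met $X_{i+1}$, then $u'$ would lie on a path of length at most $2\ell-2\le R$ between vertices of $X_{i+1}$. This contradicts Lemma 2.3(b). So the dummy path can be replaced by a real path that avoids $X_{i+1}$. Lemma 2.4 therefore leaves $\tilde O(1)$ possible ends for a given start. □

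Fix $0<\theta<1/2$. Let $Z'$ be the variable of Lemma 5.1(a) with probability $1-\theta$, and uniform on $[-1,1]$ otherwise. Its moments $\mu_j$ satisfy $\mu_1=-(1-\theta)\kappa$ and $\mu_{2\ell}\le1$, and $\mu_D=0$ if $D$ is odd. The form
$$Q(t_0,\dots,t_\ell)=\sum_{i,j=0}^{\ell}\mu_{i+j}t_it_j=\mathbb E\Big(\sum_jt_jZ'^{\,j}\Big)^2$$
is positive definite.

Now put $\rho=(2/(mk))^{1/(2\ell)}$. For real vertices $u,v$ define
$$Y^0_{uv}=\sum_P\mu_{|P|}\,\rho^{|P|}\,\omega(P),$$
where $P$ runs over the short paths from $u$ to $v$ in $G^+$ and $|P|$ is the length of $P$. The diagonal entries of $Y^0$ equal 1, and the other entries are $O(\rho)$. By the girth condition, $Y^0_{uv}=\mu_1\rho$ on every edge of $G'$.

**Lemma 5.4.** *Every real unit vector $b$ with at most $k$ nonzero entries satisfies*
$$b^TY^0b\ge-\frac1k\Big(\sum b_u\Big)^2-o(1),$$
*uniformly in $b$, as $k\to\infty$.*

*Proof.* Let $S$ be the support of $b$, and take $H\supseteq S$ from Lemma 2.5. Give a descending path $P$ that starts at $u$ the value $b_u\omega(P)\rho^{|P|}$.

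For $0\le j\le R$, let $y_j(w)$ be the total value of the descending paths of length $j$ that end at $w$. For an arc (directed edge) $a$, let $z_j(a)$ be the total value of those whose last arc is $a$. Thus $y_0=b$ and $z_0=0$. Put
$$N^2=\sum_{j\le\ell}\|y_j\|^2\ge1.$$

Cut a short path between real vertices at its least vertex. This gives two descending paths with a common end and no common last arc. By the girth condition, every such pair of total length at most $R$ arises in this way. Hence
$$b^TY^0b=\sum_{i+j\le R}\mu_{i+j}\big(\langle y_i,y_j\rangle-\langle z_i,z_j\rangle\big).\tag{7}$$

*Step 1: the small terms.* Let the *load* of $w$ be the number of descending paths from $S$ to $w$. The loads sum to at most $Wk$. By Cauchy–Schwarz and Lemma 5.3, for every $t$,
$$\sum_{w:\ \mathrm{load}(w)\le t}y_j(w)^2=\tilde O(t\rho^{2j}).\tag{8}$$
Since $k\rho^{2\ell}=O(1)$, taking $t=Wk$ gives $\|y_j\|=\tilde O(\rho)$ for $j>\ell$.

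Call a descending path of positive length a *link* if it starts at its second least vertex. Cutting descending paths at their second least vertex gives
$$z_j(a)=\sum_P\omega(P)\rho^{|P|}\big(y_{j-|P|}(v_P)-z_{j-|P|}(a_P)\big).$$
Here $P$ runs over the links of length at most $j$ with last arc $a$, the vertex $v_P$ is the start of $P$, and $a_P$ is the reverse of its first arc.

At most $W$ links have a given start. Also, at most $W$ links have a given last arc. Indeed, this arc determines the last real vertex before the end, and the link read backwards from that vertex is descending.

A matrix whose absolute row and column sums are $\tilde O(\rho)$ has norm $\tilde O(\rho)$. So $\|z_j\|\le\tilde O(\rho)\sum_{i<j}(\|y_i\|+\|z_i\|)$, and by induction
$$\|z_j\|=\tilde O(\rho)N\qquad(j\le R).\tag{9}$$

The pairs $i,j\le\ell$ missing from (7) are $(\ell,\ell)$ and, for odd $D$, those with $i+j=D$. The latter have $\mu_D=0$. Put $\mathcal Q=\sum_wQ(y_0(w),\dots,y_\ell(w))$. We obtain
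$$b^TY^0b\ge\mathcal Q-\|y_\ell\|^2-\tilde O(\rho)N^2.\tag{10}$$

*Step 2: a lower bound on $\mathcal Q$.* Let $A$ be the set of vertices of $H$ with load at most $1/\rho$. By (8), the restriction of $y_j$ to $A$ has norm $o(1)$ for each $j\ge1$. Since $Q\ge0$ and $Q(t,0,\dots,0)=t^2$, this gives $\mathcal Q\ge\|b|_A\|^2-o(1)$.

At most $Wk\rho=o(k)$ vertices of $H$ lie outside $A$. Therefore $\|b\|_1\le\sqrt k\,\|b|_A\|+o(\sqrt k)$, and so
$$\mathcal Q\ge\|b\|_1^2/k-o(1).\tag{11}$$

*Step 3: an upper bound on $\|y_\ell\|$.* Let $B$ be the set of vertices with load greater than $\rho k$, so that $|B|\le W/\rho$. By (8), the vertices outside $B$ contribute $\tilde O(\rho)$ to $\|y_\ell\|^2$.

By Lemma 2.3(a), there is a closed set $X$ of size $\tilde O(1/\rho)$ that contains the ends of all descending paths starting in $B$. In particular $B\subseteq X$.

Call an arc into $w\in B$ *inner* if it lies in $H[X]$ or on a dummy path with both ends in $X$. Each $w$ has at most $2|X|$ inner arcs. By (9), their contribution to $y_\ell|_B$ has norm at most
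$$\sqrt{2|X|}\,\|z_\ell\|=\tilde O(\sqrt\rho)N.$$

The rest of $y_\ell|_B$ is $\rho^\ell Mb$. Here $M_{wu}$ is the total weight of the descending paths of length $\ell$ from $u$ to $w\in B$ whose last arc is not inner. These are exactly the paths of length $\ell$ from $u$ to $w$ that meet $X$ only in $w$. One inclusion follows from Lemma 2.3(b). For the other, the least vertex of any short path with an end in $B$ belongs to $X$.

We claim that $M$ is a 0–1 matrix with at most $m$ ones in each column. The column of a vertex in $X$ is zero, so let $u\notin X$.

Suppose there are $r$ real paths of length $\ell$ from $u$ to $w$, and that $r'$ of them meet $X$ only in $w$. If two of the $r$ paths met $X$ earlier, then $u$ would lie on a short path between vertices of $X$. So $r-1\le r'\le r$, and
$$M_{wu}=r'-\max(r-1,0)\in\{0,1\}.$$
Moreover, $M_{wu}=1$ implies $r'\ge1$.

If the column had $m+1$ ones, there would be $m+1$ real paths of length $\ell$ from $u$ that meet $X$ only in their ends, and these ends would be distinct. No two of the paths share a vertex other than $u$. Otherwise their union would contain a path of length at most $2\ell-2\le R$ violating Lemma 2.3(b). Adding the paths to $H[X]$ therefore changes $\varphi$ by $1-(m+1)(1-\ell\sigma)$, which is negative by (6). As $X$ is closed, this proves the claim.

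Write $b=b^+-b^-$ for the decomposition into positive and negative parts. Since $\langle Mb^+,Mb^-\rangle\ge0$,
$$\|Mb\|^2\le m\|b^+\|_1^2+m\|b^-\|_1^2=\frac m2\Big(\|b\|_1^2+\big(\textstyle\sum b_u\big)^2\Big).$$
Now $\rho^{2\ell}m/2=1/k$ and $\|b\|_1^2\le k$. Consequently
$$\|y_\ell\|^2\le\frac1k\Big(\|b\|_1^2+\big(\textstyle\sum b_u\big)^2\Big)+o(1)N^2.\tag{12}$$

Finally, $N^2=O(\mathcal Q)$ because $Q$ is positive definite. So (10) and (12) give
$$b^TY^0b\ge(1-o(1))\mathcal Q-\frac1k\Big(\|b\|_1^2+\big(\textstyle\sum b_u\big)^2\Big).$$
The lemma follows from (11). □

*Proof of Theorem 1.2.* The upper bound follows from Lemmas 2.1 and 5.2, since $\theta$ in Lemma 5.2 is arbitrary.

For the lower bound, let $k$ be large and put
$$Y=\frac{Y^0+J/k+\theta I}{1+1/k+\theta}.$$
This matrix has unit diagonal, and its other entries are $O(\rho)$. By Lemma 5.4, $b^TYb\ge\theta\|b\|^2/4$ for every $b$ with at most $k$ nonzero entries.

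Let such a vector $b$ be integral and nonzero. If $\|b\|^2=1$ or $\|b\|^2\ge4/\theta$, then $b^TYb\ge1$. In the remaining case $\|b\|_1\le\|b\|^2<4/\theta$, so
$$b^TYb\ge2-O(\rho/\theta^2)\ge1.$$
Thus $Y\in\mathrm{LP}_k$.

The graph $G'$ contains $(1-o(1))|E|$ edges. By (2), as $n\to\infty$, whp
$$\frac{lp_k(G)}{opt(G)}-1\ge\frac{(1-\theta)\kappa\rho-1/k}{1+1/k+\theta}-o(1).$$
Since $1/k=O(\rho^2)$ and $\theta$ is arbitrary, the theorem follows. □

Let $sa_k(G)$ be the value of the Sherali–Adams relaxation whose solutions are consistent distributions of signs on all sets of at most $k$ vertices.

**Corollary 5.1.** *Under the hypotheses of Theorem 1.2, its conclusion holds for $sa_k$ in place of $lp_k$, with the lower bound multiplied by $2/\pi$.*

*Proof.* Sherali–Adams solutions satisfy (1), so $sa_k\le lp_k$. The matrix $Y$ constructed above is positive semidefinite on every $k$-set. As in [2], take on each such set the signs of a centred Gaussian vector with this covariance. These distributions are consistent, and their correlations are $\frac2\pi\arcsin Y_{uv}$. On the edges of $G'$ this is at most $\frac2\pi Y_{uv}$. □
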